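\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\top}
\newcommand{\Aset}{\mathcal{A}}
\newcommand{\Fset}{\mathcal{F}}
\newcommand{\trace}{\mathrm{trace}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bhat}{\widehat{\boldsymbol{\beta}}}
\newcommand{\ghat}{{\widehat{\gamma}}}
\newcommand{\dfh}{\widehat{df}}
\newcommand{\nr}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{\textbf{Degrees of Freedom after Model Selection:\\
The AIC-Tuned Adaptive Group Lasso Dominates Least Squares}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Degrees of freedom are estimated in order to be used in an information criterion, but unbiasedness at each fixed value of the regularization parameter gives no guarantee for the fit that the criterion selects. We study this fit for the Adaptive Group Lasso, when AIC is minimized over the whole continuous path with the degrees of freedom of Bernardi, Canale and Stefanucci (2025). Suppose that the design has a bounded condition number and that the smallest group size $d$ exceeds a constant. We prove that the selected fit reduces the prediction risk of least squares by at least $1-O(d^{-1/4})$ times the reduction given by the best fixed regularization parameter. The inequality has no additive remainder, and it holds for every coefficient vector and any number of groups. The procedure is therefore exactly minimax and strictly dominates least squares, with the cost of selection included. The error variance may be estimated. In contrast, a criterion based on the size of the active set is not minimax for any design. We also show that the required group size must grow with the condition number.
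\end{abstract}

\section{Introduction}
Penalized regression returns a path of fitted models, and one of them has to be chosen. Information criteria make this choice by charging each fit for its complexity. For the Lasso the appropriate charge is the number of nonzero coefficients \citep{zou2007}, while for the Group Lasso it is smaller \citep{yuan2006,vaiter2017}. Adaptive penalties \citep{zou2006,wang2008} use the response a second time, through their weights, and \citet{bernardi2025} have computed the resulting correction. Their formula for the Adaptive Group Lasso combines an inflation, due to the weights, with a contraction, due to the curvature of the Euclidean norm. They leave the balance between the two undetermined, and they recommend the formula as a replacement for the size of the active set in information criteria. This raises the question that the formula is meant to serve: how good is the selected fit, and does the correction change the answer?

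In the model $\by=\bX\bbeta+\boldsymbol\epsilon$ with $\boldsymbol\epsilon\sim\mathrm N(0,\sigma^2I_n)$, the degrees of freedom of a fit $\widehat\by$ are
\begin{equation}
df(\widehat\by)=\frac1{\sigma^2}\sum_{i=1}^n\mathrm{Cov}(y_i,\widehat y_i),
\end{equation}
see \citet{efron2004}. The lemma of \citet{stein1981} estimates this quantity when the regularization parameter is fixed. Minimizing a criterion uses further degrees of freedom, which \citet{tibshirani2019} call excess degrees of freedom. The cost of tuning has been bounded for linear smoothers \citep{li1986,kneip1994}, for coordinatewise and block thresholding in orthonormal designs \citep{donoho1995,cai2009}, for nonconcave penalties in large samples \citep{zhang2010}, and for finite families of Lipschitz estimators \citep{bellec2021}. These results are asymptotic or carry an additive remainder. They cannot show that the tuned fit is always at least as good as the unpenalized one, because the available improvement tends to zero as the signal grows.

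There are good reasons to doubt that it is. Preliminary test estimators are not minimax \citep{sclove1972}, and consistent selection has unbounded maximal scaled risk \citep{leeb2008}. The positive results that we know of rely on orthogonality. Minimax thresholding rules with prescribed constants were constructed by \citet{zhou2005} and \citet{maruyama2014}. Tuning one linear shrinkage factor by unbiased risk estimation gives a rule of the type of \citet{james1961}, as discussed by \citet{tibshirani2019}. Mallows averaging of nested models, which reduces to orthogonal blocks, dominates least squares when the blocks are large enough \citep{hansen2014,zhang2016}.

In this paper we prove that the Adaptive Group Lasso, tuned by the corrected AIC, dominates least squares under correlated designs. No modification of the estimator or of the criterion is needed. We only ask that the groups be large relative to a power of the condition number. Domination follows from a stronger statement: at every coefficient vector, AIC obtains nearly all of the improvement over least squares that an oracle choice of the regularization parameter would give, however small that improvement is. The main step is a bound on the excess degrees of freedom which is proportional to the oracle improvement and does not otherwise depend on the number of groups. We then prove two converses. If the size of the active set replaces the corrected degrees of freedom, domination fails for every design. It can also fail with the correction when the condition number is as large as the group size.

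\subsection{Notation and organization of the paper}
The matrix $\bX\in\mathbb R^{n\times p}$ has full column rank. We write $M=\bX^\T\bX$, $\Sigma=M^{-1}$, and $b=\Sigma\bX^\T\by$ for the least squares estimator. The coefficients are partitioned into $G$ groups of sizes $n_1,\dots,n_G$, the subscript $g$ denotes the $g$-th block, and $d=\min_gn_g$. We ignore the null event on which some $b_g$ vanishes. We set $\widehat\sigma^2=\sigma^2$ when the variance is known, and $\widehat\sigma^2=\nr{\by-\bX b}^2/(n-p)$, with $n>p$, otherwise. The symbol $\nr{\cdot}$ is the Euclidean or operator norm, $\nr{\cdot}_F$ is the Frobenius norm, and $\nr{Y}_{L^k}=(\E|Y|^k)^{1/k}$. The constants $C$ and $d_0$ depend only on the number $\kappa$ in Equation~\eqref{eq:cond} below, and are bounded by a fixed power of $2\kappa$. The value of $C$ may change from line to line.

Section~\ref{sec:main} states the results, Section~\ref{sec:ill} illustrates them, and Section~\ref{sec:conc} discusses their limits. The theorems are proved in the Appendix, and three auxiliary lemmas are proved in the Supplementary Materials.

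\section{Main results}\label{sec:main}
\subsection{The degrees of freedom along the regularization path}
For $\gamma\ge0$ and positive constants $\nu_1,\dots,\nu_G$, the Adaptive Group Lasso is
\begin{equation}\label{eq:agl}
\bhat=\arg\min_{\bbeta}\ \frac12\nr{\by-\bX\bbeta}^2+\gamma\sum_{g=1}^Gw_g\nr{\bbeta_g},\qquad w_g=\frac{\nu_g}{\nr{b_g}},
\end{equation}
and $\widehat\by_\gamma=\bX\bhat$. We let $\kappa\ge1$ be any number such that
\begin{equation}\label{eq:cond}
\lambda_{\max}(M)\le\kappa\lambda_{\min}(M),\qquad n_g/\kappa\le\nu_g\le n_g\quad(g=1,\dots,G).
\end{equation}
The choice $\nu_g=n_g$ allows arbitrary group sizes. A common factor in the weights does not change the path, so the choice $w_g=1/\nr{b_g}$ is covered when $\max_gn_g\le\kappa d$. After such a rescaling, every problem of the form \eqref{eq:agl} satisfies \eqref{eq:cond} for some $\kappa$.

Let $\Aset$ be the set of active groups, $\Aset_p$ the set of coefficients in those groups, and $M_\Aset$ the corresponding principal submatrix of $M$. The estimator of \citet[Theorem~6 and Corollary~7]{bernardi2025} can be written as
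\begin{equation}\label{eq:df}
\dfh_\gamma=\trace\big[(M_\Aset+\gamma\Pi)^{-1}(M_\Aset+\gamma\Phi)\big],
\end{equation}
where $\Pi$ and $\Phi$ are block diagonal, with blocks
\[
\Pi_g=\frac{w_g}{\nr{\bhat_g}}\bigg(I-\frac{\bhat_g\bhat_g^\T}{\nr{\bhat_g}^2}\bigg),\qquad
\Phi_g=\frac{\nu_g\,\bhat_gb_g^\T}{\nr{\bhat_g}\nr{b_g}^3},\qquad g\in\Aset .
\]
The matrix $\Pi$ produces the contraction and $\Phi$ the inflation. As in the local quadratic approximation of \citet{fan2001}, $\bhat$ is also a ridge estimate on the active groups, with penalty matrix $\gamma\Omega$, where $\Omega_g=w_gI/\nr{\bhat_g}$. Treating $\Omega$ as fixed would give
\[
\dfh{}^{\,\mathsf R}_\gamma=\trace\big[(M_\Aset+\gamma\Omega)^{-1}M_\Aset\big].
\]
Our first result compares the two expressions at every point of the path.

\begin{theorem}\label{th:path}
Under \eqref{eq:cond}, for every response and every $\gamma>0$,
\[
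\big|\dfh_\gamma-\dfh{}^{\,\mathsf R}_\gamma\big|\le\frac{3\kappa^3}{d}\big(p-\dfh{}^{\,\mathsf R}_\gamma\big).
\]
In particular, $\dfh_\gamma<p$ if $d>3\kappa^3$. Moreover, $\E\,\dfh_\gamma=df(\widehat\by_\gamma)$ for each fixed $\gamma$ if $d\ge2$.
\end{theorem}

\noindent Thus the inflation is smaller than the total saving in degrees of freedom by a factor of order $d$. The unbiasedness is the result of \citet{bernardi2025}. We include a short proof of it in order to verify the hypotheses of Stein's lemma, since the weights are singular.

\subsection{The degrees of freedom of the selected fit}
Let $\ghat$ be any measurable minimizer over $\gamma\in[0,\infty)$ of
\begin{equation}\label{eq:aic}
AIC(\widehat\by_\gamma)=\frac{\nr{\by-\widehat\by_\gamma}^2}{n\widehat\sigma^2}+\frac2n\,\dfh_\gamma .
\end{equation}
The function $\gamma\mapsto\dfh_\gamma$ jumps at transition points. In \eqref{eq:aic} and in $\dfh_\ghat$ we read it as its lower semicontinuous envelope, so that the minimum is attained. Any minimizer of the original criterion remains a minimizer under this convention. The natural scale of the problem is
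\begin{equation}
J(\bbeta)=\sum_{g=1}^G\frac{n_g^2}{n_g+\nr{\bX_g\bbeta_g}^2/\sigma^2}.
\end{equation}
Its $g$-th term is the order of the risk that the James--Stein estimator saves on group $g$ in an orthonormal design.

\begin{theorem}\label{th:edf}
Assume \eqref{eq:cond} and $d\ge d_0$. Then, for every $\bbeta\in\mathbb R^p$ and $\sigma>0$,
\[
\big|df(\widehat\by_\ghat)-\E\,\dfh_\ghat\big|\le C\,d^{-1/4}J(\bbeta).
\]
\end{theorem}

\noindent The selected fit is a discontinuous function of the response, so Stein's lemma does not apply to it. Our proof compares the path with a deterministic family of linear smoothers, which has one parameter for each strongly shrunk group and a single parameter for all other groups. This gives the bound $C(d^{-1/4}J+\sqrt J)$, which suffices when $J\ge\sqrt d$. For smaller $J$, the random error of the risk estimate can be far larger than the improvement being estimated. In that regime we show that $\ghat$ is so stable that the error almost cancels in expectation.

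\subsection{The risk of the selected fit}
For a fixed or data-dependent $\widetilde\gamma$, define the improvement over least squares and its oracle value by
\[
\Delta(\widetilde\gamma)=p-\frac1{\sigma^2}\E\nr{\widehat\by_{\widetilde\gamma}-\bX\bbeta}^2,\qquad
\Delta^\star=\sup_{\gamma\ge0}\Delta(\gamma).
\]
The supremum is over deterministic values, which may depend on $\bbeta$ and $\sigma$. The following is our main result.

\begin{theorem}\label{th:main}
Assume \eqref{eq:cond} and $d\ge d_0$. Let $\varepsilon=d^{-1/4}$ if the variance is known, and $\varepsilon=d^{-1/4}+(n-p)^{-1/2}$ if it is estimated. Then, for every $\bbeta\in\mathbb R^p$ and $\sigma>0$,
\begin{equation}\label{eq:main}
\Delta(\ghat)\ge(1-C\varepsilon)\,\Delta^\star,\qquad C^{-1}J(\bbeta)\le\Delta^\star\le CJ(\bbeta).
\end{equation}
\end{theorem}

\noindent Least squares is minimax for this loss, with constant risk $p$. Taking $C\varepsilon\le1/2$ gives the following consequence.

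\begin{corollary}\label{co:minimax}
There is a number $d_1$, bounded by a fixed power of $2\kappa$, with the following property. Assume \eqref{eq:cond} and $d\ge d_1$, and also $n-p\ge d_1$ if the variance is estimated. Then the AIC-tuned Adaptive Group Lasso is minimax, and for every $\bbeta$ and $\sigma$,
\[
\frac1{\sigma^2}\E\nr{\widehat\by_\ghat-\bX\bbeta}^2\le p-\frac1C\sum_{g=1}^G\frac{n_g^2}{n_g+\nr{\bX_g\bbeta_g}^2/\sigma^2}<p .
\]
\end{corollary}

\noindent There is no assumption of sparsity or of minimal signal strength, and $G$ can be arbitrarily large while the group sizes stay fixed. Every group contributes to the improvement. If a fixed fraction of the coefficients lies in null groups, then a fixed fraction of the least squares risk is removed, whatever the other coefficients are.

\subsection{The role of the correction and of the design}
We next show that Corollary~\ref{co:minimax} depends on the correction to the degrees of freedom.

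\begin{theorem}\label{th:active}
Let $\sigma$ be known and $\lambda>0$, and let $\check\gamma$ minimize $\nr{\by-\widehat\by_\gamma}^2+\lambda\sigma^2|\Aset_p|$. For every design, every partition into groups and all constants $\nu_g>0$, there is a $\bbeta$ with $\Delta(\check\gamma)<0$.
\end{theorem}

\noindent This covers both AIC and BIC with the size of the active set. Some relation between the group size and the conditioning is also necessary.

\begin{theorem}\label{th:cond}
Let $\sigma$ be known, $G=1$, $p\ge3$ and $\trace(\Sigma)<2\lambda_{\max}(\Sigma)$. Then there is a $\bbeta$ with $\Delta(\ghat)<0$.
\end{theorem}

\noindent The ratio $\trace(\Sigma)/\lambda_{\max}(\Sigma)$ is the effective dimension of \citet{bock1975}. The matrix $\Sigma=\mathrm{diag}(1,\kappa^{-1},\dots,\kappa^{-1})$ satisfies the hypothesis whenever $3\le d\le\kappa$. Hence the threshold $d_1$ must grow at least linearly in $\kappa$, while polynomial growth is sufficient.

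\section{Illustrations}\label{sec:ill}
\subsection{A single orthonormal group}
Let $G=1$, $M=I_d$, $d\ge3$, $\sigma=1$ be known, and $w_1=1/\nr b$. Then $\bhat=(1-\gamma/\nr b^2)_+b$, and Equation~\eqref{eq:df} gives $\dfh_\gamma=d-\gamma(d-2)/\nr b^2$ while the group is active. Direct minimization shows that the corrected AIC and the AIC based on the active set select, respectively,
\[
\Big(1-\frac{d-2}{\nr b^2}\Big)b\;1\big\{\nr b^2>d+2\sqrt{d-1}\big\}\qquad\text{and}\qquad b\;1\big\{\nr b^2>2d\big\}.
\]
The first rule discards the group or applies the James--Stein estimator. The second is a preliminary test. At $\nr\bbeta^2=2d$ their improvements are $d/3+o(d)$ and $o(d)$, so omitting the correction can forfeit an improvement of the same order as the total risk.

Our results do not extend to BIC. If the factor $2$ in \eqref{eq:aic} is replaced by $\lambda$, the selected rule equals $(1-k/\nr b^2)b$ outside a ball, with $k=\lambda(d-2)/2$. The latter rule has improvement $k\{2(d-2)-k\}\E\nr b^{-2}$, and the contribution of the ball is exponentially small as $\nr\bbeta\to\infty$. Minimaxity thus fails for $\lambda>4$, which includes BIC for $n\ge55$.

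\subsection{Correlated designs}
Consider $d$ responses regressed on a common matrix $\bX_0$, with independent errors of equal variance and one group for each covariate. Here $\bX=\bX_0\otimes I_d$, and $\kappa$ is the condition number of $\bX_0^\T\bX_0$. For any $\bX_0$ of full column rank with more rows than columns, the tuned estimator is minimax once there are enough responses.

Alternatively, let the rows of $\bX$ be independent $\mathrm N(0,\Psi)$ vectors, with $n\ge4p$. The singular values of a standard Gaussian $n\times p$ matrix lie within $\sqrt p+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ \citep{davidson2001}. Take $t=\sqrt n/6$ and $\nu_g=n_g$. With probability at least $1-2e^{-n/72}$, Theorem~\ref{th:main} then applies conditionally on $\bX$, with $\kappa$ equal to $25$ times the condition number of $\Psi$.

\section{Conclusions}\label{sec:conc}
For large enough groups, the corrected degrees of freedom decide whether tuning by AIC is safe. With them, the Adaptive Group Lasso has smaller risk than least squares at every coefficient vector and obtains nearly the whole oracle improvement. With the size of the active set, it is worse than least squares at some coefficient vector in every design.

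The results have three limitations. First, we have not computed the constants, and our proof does not reach small groups such as the triples used in the experiments of \citet{bernardi2025}. Second, we do not claim that the exponent $1/4$ is optimal. Third, Equation~\eqref{eq:main} bounds the excess risk by a fraction of the improvement, so it does not give sparse rates when the oracle risk is negligible compared with $p$. The smallest group size that guarantees minimaxity remains to be determined.

\appendix
\section*{Appendix: Proofs}
We first fix the notation used in all proofs. The path and the selected fit are equivariant under rescaling of $\bX$ and $\by$. We may therefore take $\sigma=1$ and $I\preceq M\preceq\kappa I$. Write $b=\bbeta+\zeta$, where $\zeta\sim\mathrm N(0,\Sigma)$, and $S=\widehat\sigma^2$. The variable $S$ is independent of $b$ and has mean one, and its moments of any fixed order are bounded by absolute constants. Put
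\begin{gather*}
\gamma_g=\gamma\nu_g,\quad\rho_g=\nr{b_g},\quad e_g=b_g/\rho_g,\quad\ell_g=\nr{\bhat_g},\quad s_g=\bhat_g/\ell_g\ \ (g\in\Aset),\\
v=b-\bhat,\quad u=Mv,\quad R_\gamma=u^\T v,\quad D_\gamma=p-\dfh_\gamma,\quad W_\gamma=u^\T\zeta-D_\gamma .
\end{gather*}
The first order conditions state that $\nr{u_g}\le\gamma_g/\rho_g$, and that $u_g=\gamma_gs_g/\rho_g$ for $g\in\Aset$. Also,
\begin{equation}\label{eq:norms}
\nr v^2\le R_\gamma\le\nr u^2\le\kappa R_\gamma .
\end{equation}
Expanding the loss and the covariance gives, for any rule $\widetilde\gamma$,
\begin{equation}\label{eq:risk}
\Delta(\widetilde\gamma)=\E(2u^\T\zeta-R_{\widetilde\gamma}),\qquad df(\widehat\by_{\widetilde\gamma})-\E\,\dfh_{\widetilde\gamma}=-\E W_{\widetilde\gamma}.
\end{equation}
Minimizing AIC amounts to minimizing $R_\gamma-2SD_\gamma$, which vanishes at $\gamma=0$. Every pointwise bound below compares $D_\gamma$ with continuous functions of $\gamma$, so it also holds for the semicontinuous envelope.

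Define the shrinkage factors $a_g=\gamma_g/(\gamma_g+\rho_g\ell_g)\in[0,1]$. By the first order conditions,
\begin{equation}\label{eq:a}
(1-a_g)u_g=a_g\bhat_g\qquad(g=1,\dots,G).
\end{equation}
We identify $c\in[0,1]^G$ with the diagonal matrix having blocks $c_gI_{n_g}$. Let $K=I-\Sigma$, so that $0\preceq K\preceq(1-\kappa^{-1})I$, and set $L_c=(I-cK)^{-1}$ and $N_c=L_cc=cL_c^\T$. Then $\nr{L_c}\le\kappa$, and direct multiplication gives
\begin{equation}\label{eq:res}
L_c^\T=I+KN_c,\quad N_c-N_{c'}=L_c(c-c')L_{c'}^\T,\quad u-N_cb=L_c\{(I-c)u-c\bhat\}.
\end{equation}
Finally, let
\[
\tau_g^2=\E\rho_g^2,\quad\xi_g=\frac{|\rho_g^2-\tau_g^2|}{\rho_g},\quad H=\sum_g\frac{n_g^2}{\rho_g^2},\quad\bar H=\sum_g\frac{n_g^2}{\tau_g^2},\quad|c|_*^2=\sum_gc_g^2\tau_g^2 .
\]
Since $\tau_g^2=\nr{\bbeta_g}^2+\trace(\Sigma_{gg})$, we have
\begin{equation}\label{eq:basic}
\tau_g^2\ge\frac{n_g}\kappa,\quad J\le\bar H\le\kappa J,\quad|\rho_g-\tau_g|\le\xi_g,\quad\sum_gn_gc_g\le|c|_*\bar H^{1/2}.
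\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:path}]
The matrix $M_\Aset+\gamma\Omega$ is obtained from $M_\Aset+\gamma\Pi$ by adding, for each $g\in\Aset$, the rank-one matrix $t_g^{-1}s_gs_g^\T$. Here $t_g=\rho_g\ell_g/\gamma_g$, and $s_g$ is padded with zeros. If $F$ is the inverse just before one such addition, then $FM_\Aset F\preceq F\preceq I$. By the Sherman--Morrison formula, the addition lowers $\trace(FM_\Aset)$ by
\[
0\le\frac{s_g^\T FM_\Aset Fs_g}{t_g+s_g^\T Fs_g}\le\frac1{1+t_g}=a_g .
\]
These changes add up to at most $d^{-1}\sum_gn_ga_g$. Next, $\gamma\Phi_g=\gamma_gs_ge_g^\T/\rho_g^2$ and $\gamma_g\ge\gamma d/\kappa$. Equation~\eqref{eq:norms} and Lemma~\ref{le:det}(i) give
\begin{equation}\label{eq:infl}
\big|\trace[(M_\Aset+\gamma\Pi)^{-1}\gamma\Phi]\big|\le\sum_{g\in\Aset}\frac{\gamma_g}{\rho_g^2}=\sum_{g\in\Aset}\frac{\nr{u_g}^2}{\gamma_g}\le\frac{\kappa^2R_\gamma}{\gamma d}\le\frac{4\kappa^2}{3d}\sum_gn_ga_g .
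\end{equation}
By Lemma~\ref{le:det}(iii), we conclude that
\begin{equation}\label{eq:Dridge}
|D_\gamma-\trace(\Sigma N_a)|=\big|\dfh_\gamma-\dfh{}^{\,\mathsf R}_\gamma\big|\le\frac{3\kappa^2}d\sum_gn_ga_g\le\frac{3\kappa^3}d\big(p-\dfh{}^{\,\mathsf R}_\gamma\big).
\end{equation}

We turn to unbiasedness. The objective in \eqref{eq:agl} is strongly convex, so $\bhat$ is a Lipschitz function of $(b,w)$. Hence it is locally Lipschitz in $b$ on the set where no block of $b$ vanishes. Where the active set equals a given $\Aset$, $\bhat$ agrees with the minimizer restricted to $\Aset$. By the implicit function theorem, that minimizer is smooth near such points, and
\[
(M_\Aset+\gamma\Pi)\,\mathrm d\bhat_\Aset=(M\,\mathrm db)_\Aset+\gamma\Phi\,\mathrm db_\Aset .
\]
Two locally Lipschitz maps have the same derivative almost everywhere on the set where they agree. Thus the divergence of $\bhat$ equals \eqref{eq:df} almost everywhere, and its Jacobian is bounded, by \eqref{eq:infl}. The excluded set is a finite union of subspaces of codimension at least two, so $\bhat$ extends to a Lipschitz function on $\mathbb R^p$. Stein's lemma now applies.
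\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:edf}]
By \eqref{eq:risk} and \eqref{eq:basic}, we must show that $|\E W_\ghat|\le Cd^{-1/4}\bar H$. Equation~\eqref{eq:Dridge}, Lemma~\ref{le:det} and the Cauchy--Schwarz inequality give, for all $\gamma$,
\begin{equation}\label{eq:Dbound}
|D_\gamma|\le C\sum_gn_ga_g\le C\min\{p,(R_\gamma H)^{1/2}\}.
\end{equation}
Comparison with $\gamma=0$ shows that $R_\ghat\le2SD_\ghat$. Therefore
\begin{equation}\label{eq:apriori}
R_\ghat\le CS^2H,\qquad0\le D_\ghat\le CSH .
\end{equation}

\emph{Step 1: a uniform bound on part of the path.}
Let $\bar a_g(\gamma)=\min(1,\gamma_g/\tau_g^2)$ and
\[
B_\gamma=\max\{\bar H,\ R_\gamma,\ |a|_*^2,\ |\bar a(\gamma)|_*^2\}.
\]
Fix a number $B\ge\bar H$. We claim that there is a random variable $U_B$ such that
\begin{equation}\label{eq:UB}
|W_\gamma|\le U_B\ \text{ whenever }B_\gamma\le B,\qquad\nr{U_B}_{L^2}\le C(d^{-1/4}B+B^{1/2}).
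\end{equation}

Let $\Gamma=\sup\{\gamma:|\bar a(\gamma)|_*^2\le B\}$ and $h=\bar a(\Gamma)$, with $h=(1,\dots,1)$ if $\Gamma=\infty$. Both are deterministic. We have $\Gamma\ge1$, since $|\bar a(1)|_*^2\le\bar H$. Moreover $|h|_*^2\le B$, and $\sum_gn_gh_g\le B$ by \eqref{eq:basic}. Let $\Fset=\{g:h_g\le d^{-1/2}\}$. At most $B/\sqrt d$ groups lie outside $\Fset$. For $g\in\Fset$ we have $h_g=\Gamma\nu_g/\tau_g^2$, and hence $n_g/\tau_g^2\le\kappa d^{-1/2}$.

Take any $\gamma$ with $B_\gamma\le B$, so that $\gamma\le\Gamma$. Define
\[
c_g=a_g\quad(g\notin\Fset),\qquad c_g=\gamma_g/\tau_g^2=(\gamma/\Gamma)h_g\quad(g\in\Fset),
\]
and $\delta=(I-c)u-c\bhat$. With $V(c)=\zeta^\T N_cb-\trace(\Sigma N_c)$, Equation~\eqref{eq:res} gives
\begin{equation}\label{eq:four}
W_\gamma=V(c)+\delta^\T L_c^\T\zeta+\trace[\Sigma(N_c-N_a)]+\{\trace(\Sigma N_a)-D_\gamma\}.
\end{equation}
We bound each term by a variable that does not depend on $\gamma$.

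The vector $c$ satisfies $|c|_*^2\le2B$ and lies in a deterministic subspace of dimension at most $1+B/\sqrt d$. By Lemma~\ref{le:chain}, the first term is bounded by a variable of $L^2$ norm at most $C(d^{-1/4}B+B^{1/2})$. The fourth term is at most $CB/d$ in absolute value, by \eqref{eq:Dridge} and \eqref{eq:basic}.

For the other two terms, note that $\delta_g=0$ for $g\notin\Fset$, by \eqref{eq:a}. For $g\in\Fset$, whether or not the group is active, the first order conditions give
\[
\nr{u_g-c_g\bhat_g}\le c_g\,|\tau_g^2/\rho_g-\ell_g|\le c_g(\xi_g+\nr{v_g}).
\]
Consequently,
\begin{equation}\label{eq:delta}
\nr{\delta_g}\le h_g(\xi_g+\nr{u_g}+\nr{v_g})\qquad(g\in\Fset).
\end{equation}
Put
\[
Y_1=\sum_gh_g\nr{\zeta_g}^2,\qquad Y_2=\Big(\sum_{g\in\Fset}h_g^2\xi_g^2\Big)^{1/2}+2(\kappa B/d)^{1/2}.
\]
Then $\nr\delta\le Y_2$ by \eqref{eq:norms}. Lemma~\ref{le:mom} and Minkowski's inequality give $\nr{Y_1}_{L^2}\le CB$ and $\nr{Y_2}_{L^4}\le C(B/d)^{1/2}$. Since $c_g^2\le\sqrt d\,h_g$ for all $g$, we also have $\nr{N_c\zeta}\le\kappa d^{1/4}Y_1^{1/2}$. Using $L_c^\T=I+KN_c$ and \eqref{eq:delta}, we obtain
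\[
|\delta^\T L_c^\T\zeta|\le\sum_{g\in\Fset}h_g\xi_g\nr{\zeta_g}+Cd^{-1/4}(BY_1)^{1/2}+\kappa d^{1/4}Y_2Y_1^{1/2}.
\]
The sum has $L^2$ norm at most $C\sum_gh_g\sqrt{n_g}\le CB/\sqrt d$. The other two summands have $L^2$ norm at most $Cd^{-1/4}B$.

By \eqref{eq:res}, the third term of \eqref{eq:four} is at most $\kappa^2\sum_{g\in\Fset}n_g|a_g-c_g|$ in absolute value. If $\ell_g\ge\tau_g/2$, then $\delta_g=(a_g-c_g)(\nr{u_g}+\ell_g)s_g$, so that $|a_g-c_g|\le2\nr{\delta_g}/\tau_g$. Otherwise $\xi_g+\nr{v_g}>\tau_g/2$, so that $|a_g-c_g|\le1\le8(\xi_g^2+\nr{v_g}^2)/\tau_g^2$. Hence
\[
\sum_{g\in\Fset}n_g|a_g-c_g|\le2Y_2\bar H^{1/2}+8\sum_g\frac{n_g\xi_g^2}{\tau_g^2}+8\kappa d^{-1/2}B .
\]
Since $\sum_gn_g/\tau_g^2\le\bar H/d$, the right side has $L^2$ norm at most $CB/\sqrt d$. This proves \eqref{eq:UB}.

\emph{Step 2: evaluation at $\ghat$.}
If $\xi_g<\tau_g/2$, then $\rho_g$ and $\tau_g$ agree within a factor of two. Otherwise $\tau_g^2\le16\xi_g^4/\tau_g^2$. Lemma~\ref{le:det}(ii) therefore gives
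\[
B_\gamma\le\bar H+8\kappa R_\gamma+16\sum_g\xi_g^4/\tau_g^2 .
\]
By \eqref{eq:apriori} and Lemma~\ref{le:mom}, $\nr{B_\ghat}_{L^8}\le C\bar H$. Thus $\Prob(B_\ghat\ge2^j\bar H)\le C2^{-8j}$. We split according to the integer $j\ge0$ for which $2^j\bar H\le B_\ghat<2^{j+1}\bar H$. For any event $\mathcal B$, this gives
\begin{align}
\E|W_\ghat|1_{\mathcal B}&\le\sum_{j\ge0}\nr{U_{2^{j+1}\bar H}}_{L^2}\,\Prob(B_\ghat\ge2^j\bar H)^{1/4}\,\Prob(\mathcal B)^{1/4}\notag\\
&\le C(d^{-1/4}\bar H+\bar H^{1/2})\,\Prob(\mathcal B)^{1/4}.\label{eq:peel}
\end{align}
This proves the theorem when $\bar H\ge\sqrt d$.

\emph{Step 3: the criterion for strong signals.}
Define the vector $q$ with blocks $q_g=\nu_gb_g/\rho_g^2$. Its Jacobian $\nabla q$ with respect to $b$ is block diagonal, with blocks $\nu_g\rho_g^{-2}(I-2e_ge_g^\T)$. Let
\[
Q=q^\T\Sigma q,\qquad P=\trace(\Sigma\nabla q)=\sum_g\frac{\nu_g}{\rho_g^2}\big\{\trace(\Sigma_{gg})-2e_g^\T\Sigma_{gg}e_g\big\}.
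\]
Then $\kappa^{-3}H\le Q\le H$, and $0\le P\le H$ for $d\ge2\kappa$. Thus $\gamma^\circ=SP/Q$ lies in $[0,\kappa^3S]$. Put $\theta=SH/d$, and let $\mathcal E=\{\theta\le\theta_0\}$, where $\theta_0>0$ is a small constant depending on $\kappa$. We shall use the bounds $1/\rho_g\le\sqrt H/d$ and $n_g/\rho_g^2\le H/d$.

At $\ghat$, Equation~\eqref{eq:apriori} gives $\nr{v_g}/\rho_g\le C\theta$. On $\mathcal E$ this is less than one, so every group is active. Then $\nr u^2=\ghat^2\nr q^2\ge\ghat^2H/\kappa^2$, and \eqref{eq:apriori} gives
\begin{equation}\label{eq:gbound}
\ghat\le C_1S\quad\text{on }\mathcal E,
\end{equation}
for a constant $C_1\ge\kappa^3$ that does not depend on $\theta_0$.

Now work on $\mathcal E$ and take any $\gamma\le2C_1S$. The first order conditions give $\nr v\le\nr u\le\gamma\sqrt H$. Hence $\nr{v_g}/\rho_g$ and $\gamma_g/\rho_g^2$ are at most $2C_1\theta$, which is at most $1/2$ for small $\theta_0$. So all groups are active, $\nr{s_g-e_g}\le2\nr{v_g}/\rho_g$, and
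\begin{equation}\label{eq:lin}
\nr{u_g-\gamma q_g}\le2\gamma_g\nr{v_g}/\rho_g^2 .
\end{equation}
Furthermore, $D_\gamma=\trace[(M+\gamma\Pi)^{-1}\gamma(\Pi-\Phi)]$. In operator norm, $(M+\gamma\Pi)^{-1}$ is within $\nr{\gamma\Pi}\le C\theta$ of $\Sigma$, and
\[
\gamma(\Pi_g-\Phi_g)=\frac{\gamma_g}{\rho_g^2}\Big\{\frac{\rho_g}{\ell_g}(I-s_gs_g^\T)-s_ge_g^\T\Big\},
\]
where the matrix in braces is within $C\theta$ of $I-2e_ge_g^\T$. Together with \eqref{eq:lin}, this shows that
\begin{equation}\label{eq:exp}
|R_\gamma-\gamma^2Q|\le C\theta S^2H,\qquad|D_\gamma-\gamma P|\le C\theta SH .
\end{equation}
On $[0,2C_1S]$ the criterion $R_\gamma-2SD_\gamma$ is therefore within $C\theta S^2H$ of $Q(\gamma-\gamma^\circ)^2-Q(\gamma^\circ)^2$. Comparing its values at $\ghat$ and $\gamma^\circ$, we find
\begin{equation}\label{eq:stab}
|\ghat-\gamma^\circ|\le CS\sqrt\theta\quad\text{on }\mathcal E .
\end{equation}

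\emph{Step 4: cancellation when $\bar H<\sqrt d$.}
Markov's inequality gives $\Prob(\mathcal E^c)\le C\bar H^2/d^2$. By \eqref{eq:peel}, $\E|W_\ghat|1_{\mathcal E^c}\le C\bar H/\sqrt d$. Let $Z=q^\T\zeta-P$. On $\mathcal E$, Equations \eqref{eq:lin} and \eqref{eq:exp} give
\[
|W_\ghat-\ghat Z|\le C\theta SH+CS^2\sqrt H\Big(\sum_g\frac{n_g^2\nr{\zeta_g}^2}{\rho_g^4}\Big)^{1/2}.
\]
We have $\sum_gn_g^3/\tau_g^4\le\bar H^2/d$. By Lemma~\ref{le:mom}, the expectation of the right side is at most
\[
C\big(\bar H^2/d+\bar H^{3/2}/\sqrt d\big)\le Cd^{-1/4}\bar H .
\]

It remains to bound $\E[\ghat Z1_{\mathcal E}]$. The functions $q$ and $P/Q$ are smooth off finitely many subspaces of codimension at least two. By Lemma~\ref{le:mom} and the bounds below, they and their gradients are square integrable, so they belong to the Gaussian Sobolev space $W^{1,2}$. For such a $q$, Stein's lemma and the second order identity of \citet[Theorem~2.1]{bellec2021} state that
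\[
\E Z=0,\qquad\E Z^2=\E\,q^\T\Sigma q+\E\,\trace[(\Sigma\nabla q)^2].
\]
Hence $\E Z^2\le\E H+\E\sum_gn_g^3/\rho_g^4\le C\bar H$. Since $S$ is independent of $b$ and has mean one,
\[
\E[\ghat Z1_{\mathcal E}]=\E[(\ghat-\gamma^\circ)Z1_{\mathcal E}]-\E[\gamma^\circ Z1_{\mathcal E^c}]+\mathrm{Cov}(P/Q,Z).
\]
The first term is at most $C\bar H/\sqrt d$ in absolute value, by \eqref{eq:stab}. So is the second, because $\nr{\gamma^\circ1_{\mathcal E^c}}_{L^2}\le C\,\Prob(\mathcal E^c)^{1/4}$. For the third, differentiation gives
\[
\nr{\nabla P}\le C\sum_g\frac{n_g^2}{\rho_g^3}\le\frac{CH^{3/2}}d,\qquad\nr{\nabla Q}\le2\nr{\nabla q}\nr q\le\frac{2H^{3/2}}d .
\]
Thus $\nr{\nabla(P/Q)}\le C\sqrt H/d$. The Gaussian Poincar\'e inequality gives $\mathrm{Var}(P/Q)\le C\bar H/d^2$, so the covariance is at most $C\bar H/d$ in absolute value. Adding the bounds completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
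For fixed $\gamma$, Theorem~\ref{th:path} and \eqref{eq:risk} give
\[
\Delta(\gamma)=\E(2D_\gamma-R_\gamma)=\E(2SD_\gamma-R_\gamma).
\]
By \eqref{eq:Dbound} we have $2D_\gamma-R_\gamma\le CH$, and so $\Delta^\star\le C\bar H$.

For the lower bound, take $d\ge6\kappa^3$ and $\gamma=3/(8\kappa)$. Theorem~\ref{th:path} and Lemma~\ref{le:det} give $D_\gamma\ge(2\kappa)^{-1}\sum_gn_ga_g\ge R_\gamma$. Therefore
\[
\Delta(\gamma)\ge\E R_\gamma\ge\frac1{2\kappa}\sum_g\E\min(\rho_g,\gamma_g/\rho_g)^2 .
\]
By Lemma~\ref{le:mom}, $\Prob(\xi_g\ge\tau_g/2)\le C/d\le1/2$ for $d\ge d_0$. On the complementary event,
\[
\min(\rho_g,\gamma_g/\rho_g)\ge\tfrac12\min(\tau_g,\gamma_g/\tau_g)\ge C^{-1}n_g/\tau_g .
\]
Thus $\Delta^\star\ge C^{-1}\bar H$. In view of \eqref{eq:basic}, this proves the second assertion.

Finally, \eqref{eq:risk} gives
\[
\Delta(\ghat)=\E(2SD_\ghat-R_\ghat)-2\E[(S-1)D_\ghat]+2\E W_\ghat .
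\]
The first term is at least $\Delta^\star$, by the definition of $\ghat$. The second vanishes if the variance is known. Otherwise $\mathrm{Var}(S)=2/(n-p)$, and \eqref{eq:apriori} bounds it by $C(n-p)^{-1/2}\bar H$. The third is controlled by Theorem~\ref{th:edf}. Hence $\Delta(\ghat)\ge\Delta^\star-C\varepsilon\bar H$, and the result follows from $\bar H\le C\Delta^\star$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:active}]
Up to a constant, the criterion is $R_\gamma-\lambda\sum_{g\notin\Aset}n_g$, which vanishes at $\gamma=0$. Hence $R_{\check\gamma}\le\lambda p$, and $u$ is bounded at $\check\gamma$. Fix $\bbeta_1$ and $\zeta$, and let $\nr{\bbeta_g}\to\infty$ for all $g\ge2$. Those groups are eventually active at $\check\gamma$, since $\nr{v_g}^2\le\lambda p$.

Put $Y=\Sigma_{11}^{-1/2}b_1$, and let $u^0$ have first block $\Sigma_{11}^{-1}b_1$ and all other blocks zero. Whenever $\bhat_1=0$ we have $(\Sigma u)_1=b_1$, and thus
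\begin{equation}\label{eq:pyth}
R_\gamma=\nr Y^2+(u-u^0)^\T\Sigma(u-u^0).
\end{equation}
If $\nr Y^2>\lambda n_1$, it follows that eventually $u=0$ at $\check\gamma$.

Suppose instead that $\nr Y^2<\lambda n_1$, and fix $\gamma$ with $\gamma\nu_1>\kappa\rho_1^2$. At this value, $u_g\to0$ for $g\ge2$. The inequality $u_1^\T\bhat_1\ge0$ then gives $\nr{u_1}\le\kappa\rho_1+o(1)<\gamma\nu_1/\rho_1$. So group $1$ is eventually inactive, and $u\to u^0$. The minimum of the criterion is therefore at most $\nr Y^2-\lambda n_1+o(1)<0$. It follows that group $1$ is eventually inactive at $\check\gamma$ and, by \eqref{eq:pyth}, that $u\to u^0$ there as well.

Write $\vartheta=\E Y$, so that $Y\sim\mathrm N(\vartheta,I)$. By \eqref{eq:risk} and dominated convergence,
\[
\Delta(\check\gamma)\to\E\big[(\nr Y^2-2\vartheta^\T Y)\,1\{\nr Y^2<\lambda n_1\}\big].
\]
This is the improvement of a preliminary test estimator. Let $\nr\vartheta\to\infty$ in a fixed direction. The conditional law of $Y$ on the ball has density proportional to $\exp(\vartheta^\T y-\nr y^2/2)$, and it concentrates at $\sqrt{\lambda n_1}\,\vartheta/\nr\vartheta$. The limit above is therefore negative for large $\nr\vartheta$.
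\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cond}]
Let $q$, $P$ and $Q$ be as in Step~3 above, and define
\[
f=\frac PQ\,q,\qquad\phi=2\,\trace(\Sigma\nabla f)-f^\T\Sigma f=\frac{P^2}Q+2\,q^\T\Sigma\,\nabla(P/Q).
\]
Here $P(b)=\nu_1\{\trace(\Sigma)-2r(b)\}/\nr b^2$, where $r(b)=b^\T\Sigma b/\nr b^2$. The hypotheses imply $\lambda_{\min}(\Sigma)<\trace(\Sigma)/2<\lambda_{\max}(\Sigma)$. Hence $P$ vanishes at a combination $x_0$ of two extreme eigenvectors which is not itself an eigenvector. At this point,
\[
x_0^\T\Sigma\nabla r(x_0)=2\big\{\nr{\Sigma x_0}^2-r(x_0)^2\nr{x_0}^2\big\}/\nr{x_0}^2>0 .
\]
Thus $\nabla P(x_0)\ne0$ and $\phi(x_0)<0$. Choose $x_1$ near $x_0$ with $P(x_1)>0$ and $\phi(x_1)<0$.

By the implicit function theorem, $u/\gamma$ and $D_\gamma/\gamma$ extend to smooth functions of $(b,\gamma)$ near $(x_1,0)$, equal to $q$ and $P$ at $\gamma=0$. Replacing $(b,\gamma)$ by $(tb,t^2\gamma)$ multiplies $u$ by $t$ and leaves $D_\gamma$ unchanged. Let $b=tx$, where $x$ lies in a small closed ball around $x_1$ and $t\to\infty$. Uniformly in $x$ and in bounded $\gamma$,
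\[
tu=\gamma q(x)+O(t^{-2}),\qquad t^2\frac{\partial}{\partial\gamma}(R_\gamma-2D_\gamma)=2\gamma Q(x)-2P(x)+O(t^{-2}).
\]
The proofs of \eqref{eq:Dbound}, \eqref{eq:apriori} and \eqref{eq:gbound} need no lower bound on $d$. Since $H\to0$, they show that $\ghat$ stays bounded. It follows that $\ghat=P(x)/Q(x)+O(t^{-2})$, and that $u=t^{-1}f(x)+O(t^{-3})$ at $\ghat$.

Now take $\bbeta=tx_1$, so that $x=x_1+\zeta/t$. The probability that $x$ leaves the ball is exponentially small, and $u$ is bounded at $\ghat$ because $R_\ghat\le2D_\ghat\le Cp$. A Taylor expansion of $f$ in \eqref{eq:risk} gives $\Delta(\ghat)=t^{-2}\phi(x_1)+O(t^{-3})$, which is negative for large $t$.
\end{proof}

\section*{Supplementary Materials: Technical Results}
We keep the notation and normalization of the Appendix. The Hanson--Wright inequality \citep{rudelson2013} and the Gaussian moment bound imply the following. For a symmetric matrix $E$, a vector $f$ and $k\ge2$,
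\begin{equation}\label{eq:hw}
\nr{\zeta^\T E\zeta-\trace(\Sigma E)+f^\T\zeta}_{L^k}\le C\big\{\sqrt k\,(\nr E_F+\nr f)+k\nr E\big\}.
\end{equation}

\begin{lemma}\label{le:det}
For every $\gamma>0$:
\begin{itemize}
\item[(i)] $R_\gamma\le\frac43\gamma\sum_gn_ga_g$;
\item[(ii)] $\sum_ga_g^2\rho_g^2\le2\kappa R_\gamma$ and $\sum_g\min(\rho_g,\gamma_g/\rho_g)^2\le2\kappa R_\gamma$;
\item[(iii)] $p-\dfh{}^{\,\mathsf R}_\gamma=\trace(\Sigma N_a)$, and $\kappa^{-1}\sum_gn_ga_g\le\trace(\Sigma N_a)\le\sum_gn_ga_g$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Put $\omega_g=\gamma_g/\rho_g$ and $z_g=\rho_g-\ell_g$. The first order conditions give $u_g^\T v_g\le\omega_gz_g$, and the triangle inequality gives $\nr{v_g}\ge|z_g|$. By \eqref{eq:norms},
\[
3R_\gamma\le4u^\T v-\nr v^2\le\sum_g(4\omega_gz_g-z_g^2).
\]
Since $\gamma_ga_g=\omega_g^2(z_g+\ell_g)/(\omega_g+\ell_g)$, we have
\[
4\gamma_ga_g-(4\omega_gz_g-z_g^2)=\frac{\ell_g(2\omega_g-z_g)^2+\omega_gz_g^2}{\omega_g+\ell_g}\ge0 .
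\]
The claim follows from $\gamma_g\le\gamma n_g$.

(ii) By \eqref{eq:a}, $a_gb_g=(1-a_g)u_g+a_gv_g$. Moreover, $\gamma_g/\rho_g=\nr{u_g}$ for an active group, and $\rho_g=\nr{v_g}$ for an inactive one. The $g$-th term of either sum is thus at most $\nr{u_g}^2+\nr{v_g}^2$. Now apply \eqref{eq:norms}.

(iii) Let $T=a^{-1}-I$, so that $N_a=(\Sigma+T)^{-1}$. The matrix $T$ vanishes on the inactive groups and equals $(\gamma\Omega)^{-1}$ on the active ones. For any vector $x$, the vector $x'=(I-\Sigma N_a)x=TN_ax$ is supported on $\Aset$ and satisfies $\{M(x-x')\}_\Aset=\gamma\Omega x'_\Aset$. Hence $x'_\Aset=(M_\Aset+\gamma\Omega)^{-1}(Mx)_\Aset$. Taking the trace of the map $x\mapsto x'$ proves the identity. Since $N_a\succeq(I+T)^{-1}=a$, we obtain
\[
\trace(\Sigma a)\le\trace(\Sigma N_a)=p-\trace(TN_a)\le p-\trace(Ta)=\sum_gn_ga_g .
\]
The lower bound follows from $\Sigma\succeq\kappa^{-1}I$.
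\end{proof}

\begin{lemma}\label{le:mom}
If $d\ge128$ and $k\le32$, then for every $g$,
\[
\nr{\rho_g^{-2}}_{L^k}\le C\tau_g^{-2},\quad\nr{\xi_g}_{L^k}\le C,\quad\big\lVert\nr{\zeta_g}^2\big\rVert_{L^k}\le Cn_g,\quad\nr H_{L^k}\le C\bar H .
\]
\end{lemma}
\begin{proof}
It suffices to take $k=32$. We have $\kappa\rho_g^2\ge b_g^\T\Sigma_{gg}^{-1}b_g$. The latter is a noncentral chi-square variable with $n_g$ degrees of freedom and noncentrality $\lambda\ge\nr{\bbeta_g}^2$. It can be represented as $\chi^2_{n_g+2m}$, where $m$ is Poisson with mean $\lambda/2$. Given $m$, its moment of order $-k$ is
\[
\prod_{i=1}^k(n_g+2m-2i)^{-1}\le(n_g/2+2m)^{-k}.
\]
For $\lambda>0$ we also have
\[
\E(m+1)^{-k}\le k!\,\E\{(m+1)\cdots(m+k)\}^{-1}\le k!\,(2/\lambda)^k .
\]
The first bound follows, because $\tau_g^2\le n_g+\lambda$. Equation~\eqref{eq:hw} gives the third bound, and it also gives $\nr{\rho_g^2-\tau_g^2}_{L^{2k}}\le C\tau_g$. The second bound then follows by H\"older's inequality, and the fourth by Minkowski's inequality.
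\end{proof}

\begin{lemma}\label{le:chain}
Let $B>0$, and let $\mathcal L\subset\mathbb R^G$ be a deterministic subspace of dimension $m$, with $1\le m\le B+d$. Put $\mathcal T=\{c\in\mathcal L\cap[0,1]^G:|c|_*^2\le2B\}$ and $V(c)=\zeta^\T N_cb-\trace(\Sigma N_c)$. Then
\[
\Big\lVert\sup_{c\in\mathcal T}|V(c)|\Big\rVert_{L^2}\le C\sqrt{mB}.
\]
\end{lemma}
\begin{proof}
Consider the norm $[c]=|c|_*+\sqrt B\max_g|c_g|$. The set $\mathcal T$ lies in its ball of radius $3\sqrt B$. By \eqref{eq:basic}, $\max_g|c_g|\le C[c]/\sqrt{B+d}$. For $c,c'\in\mathcal T$, let $E=N_c-N_{c'}$. Equation~\eqref{eq:res} gives
\[
\nr E_F\le C|c-c'|_*,\quad\nr E\le\kappa^2\max_g|c_g-c'_g|,\quad E\bbeta=L_c(c-c')(\bbeta+KN_{c'}\bbeta).
\]
Since $\nr{N_{c'}\bbeta}\le\kappa|c'|_*\le\kappa\sqrt{2B}$, we have $\nr{E\bbeta}\le C[c-c']$. Hence \eqref{eq:hw} gives
\[
\nr{V(c)-V(c')}_{L^k}\le C\Big(\sqrt k+\frac k{\sqrt{B+d}}\Big)[c-c'].
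\]

We finish by the usual chaining argument. Let $\mathcal T_0=\{0\}$. For $j\ge1$, let $\mathcal T_j$ be a maximal subset of $\mathcal T$ whose points are more than $3\sqrt B\,2^{-j}$ apart in this norm. A comparison of volumes gives $|\mathcal T_j|\le(1+2^{j+1})^m\le e^{2jm}$. Link each point of $\mathcal T_j$ to a point of $\mathcal T_{j-1}$ at distance at most $6\sqrt B\,2^{-j}$. With $k=2jm$, the $L^2$ norm of the largest increment over these links is at most $e$ times the largest $L^k$ norm of a single increment. Since $m\le B+d$, this is at most $Cj2^{-j}\sqrt{mB}$. The function $V$ is continuous and $V(0)=0$, so summing over $j$ proves the lemma.
\end{proof}

\end{document}
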